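\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Kxi}{\mathbb{K}_{\xi}}
\newcommand{\Eu}{\mathrm{E}_{\bu}}
\newcommand{\Exi}{\mathbb{E}_{\xi}}

\title{\bf Determinantal correlations of noncolliding \\
continuous-time simple random walks \\ by optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
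Esaki proved that the noncolliding system of continuous-time simple symmetric
random walks on $\Z$, started from any finite set of distinct sites, is a
determinantal process whose kernel is written with modified Bessel functions.
We give a short, self-contained proof of this theorem. We border a determinant
of martingales with one row and one column for each observed point of
space-time. Two of its rows become equal as soon as two walks meet or a walk
visits an observed point. One application of the optional stopping theorem then
gives the probability that all observed points are vacant, and the correlation
functions follow by inclusion--exclusion.
\end{abstract}

\section{Introduction}

A point process is called determinantal if its correlation functions are the
principal minors of one kernel \cite{Sos00}. Several systems of noncolliding
particles have this property jointly in space and time. The best known is
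Dyson's Brownian motion with $\beta=2$ \cite{Dys62,KT10}.

Esaki \cite{Esa14} studied a lattice counterpart, the noncolliding system of $N$
continuous-time simple symmetric random walks on $\Z$. It is constructed as a
harmonic transform, following K\"onig, O'Connell and Roch \cite{KOR02}. Let the
initial configuration be $\xi=\sum_{j=1}^N\delta_{u_j}$, with arbitrary integers
$u_1<\dots<u_N$. The main theorem of that paper \cite[Theorem 5.2]{Esa14} says
that the system is determinantal with kernel
\begin{align}
\Kxi(s,x;t,y)
&=\sum_{j=1}^N I_{|x-u_j|}(s)I_{|y-u_j|}(-t) \notag\\
&\quad+\sum_{j=1}^N\sum_{w\in\Z\setminus\{u_1,\dots,u_N\}}
 I_{|x-u_j|}(s)I_{|y-w|}(-t)\prod_{\ell\ne j}\frac{w-u_\ell}{u_j-u_\ell}
 \notag\\
&\quad-\one(s>t)I_{|x-y|}(s-t), \label{kernel}
\end{align}
for $(s,x),(t,y)\in[0,\infty)\times\Z$. We write $\one(\cdot)$ for an indicator
and
\begin{equation}\label{bessel}
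I_k(t)=\sum_{\ell=0}^\infty\frac{(t/2)^{2\ell+k}}{\ell!\,(\ell+k)!},
\qquad k=0,1,2,\dots,
\end{equation}
for the modified Bessel functions.

The proof in \cite{Esa14} uses a reflection argument to obtain a determinantal
martingale representation. It then invokes a theorem of Katori
\cite[Theorem 1.3]{Kat14}, which is proved by expanding a Fredholm determinant
over the cycles of permutations and regrouping the terms. The other standard
route to such results writes the multitime distribution as a product of
determinants by the Karlin--McGregor formula \cite{KM59} and applies the
Eynard--Mehta theorem \cite{EM98}. The shortest proof of the latter known to us
is that of Borodin and Rains \cite{BR05}. Working on a finite state space, they
identify the distribution with a conditional $L$-ensemble and invert a block
matrix indexed by all sites at all observation times. Another proof, through
path-integral kernels, is given in \cite{BCR15}. Recently Zahra, Dubail and
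Sch\"utz \cite{ZDS26} used free fermions and Wick's theorem to find the
equal-time correlations of the system on a ring, and obtained the density on
$\Z$ as a limit.

In this paper we prove Esaki's theorem, for every $N$ and every such $\xi$,
without any of these tools. Given $n$ points of space-time, we write down a
determinant $D(t)$ of size $N+n$, with one row for each walk and one for each
point. It vanishes when two walks meet, and also when a walk visits one of the
points, in both cases because two rows coincide. Optional stopping shows that
$D(0)$ is the probability that the noncolliding system avoids all $n$ points,
and the kernel can be read off from $D(0)$. The multitime distribution is never
computed and no matrix is inverted. Apart from basic properties of the random
walk and of finite determinants, we use only the optional stopping theorem. We
do not discuss the infinite particle systems that are also treated in
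\cite{Esa14}.

Several ingredients come from earlier work. The polynomial martingales of
Lemma~\ref{lem:M} and their determinant are those of \cite{Esa14}, which follows
\cite{KT13,Kat14}; see also \cite{Ass22} for the backward flow on polynomials.
Stopping a determinant at the first collision is a known proof of the
Karlin--McGregor formula; as we recall, it appears in \cite{HKPV09} and is
attributed there to Varadhan. Our extra rows and columns correspond to a
familiar device in the Gessel--Viennot method \cite{GV85}, where a vertex is
forbidden by placing a path of length zero on it. For a single jump process,
B\"ohm and Mohanty \cite{BM97} deduced from the Karlin--McGregor formula a
determinant for the probability of avoiding finitely many points. Borodin
\cite{Bor08} showed that a single loop-free Markov chain is determinantal, with
a kernel made of hitting probabilities. The final inclusion--exclusion step is
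standard and is also used in \cite{BR05}. Our contribution is to handle the
collisions, the observed points and the harmonic transform with one martingale.

Sections 2 and 3 define the one-particle martingales and the noncolliding
system. Section 4 contains the stopping argument, and Section 5 deduces the
theorem.

\section{Random walk and its martingales}

\subsection{Transition probability}

Let $V(t)$, $t\ge0$, be the walk on $\Z$ with right-continuous paths that jumps
to each neighbor at rate $1/2$, and let $(\mathcal F_t)$ be its filtration. Its
generator is $L=(\theta+\theta^{-1})/2-1$, where $\theta f(x)=f(x+1)$. The
shifts $\theta^{\pm1}$ are bounded on the Banach space of functions with
$\sup_x2^{-|x|}|f(x)|<\infty$, which contains all polynomials. So $e^{tL}$,
$t\in\R$, is a group of operators on this space. Collecting the powers of
$\theta$ in $e^{tL}=e^{-t}e^{t\theta/2}e^{t\theta^{-1}/2}$ and using
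\eqref{bessel}, we get
\begin{equation}\label{p}
e^{tL}f(x)=\sum_{y\in\Z}p(t,y|x)f(y),\qquad
p(t,y|x)=e^{-t}I_{|y-x|}(t),\qquad t\in\R.
\end{equation}
For $t\ge0$, $p(t,y|x)$ is the transition probability of $V$ from $x$ to $y$.

\subsection{Two families of martingales}

From now on we fix $N\ge1$ and integers $u_1<\dots<u_N$, and write
$\bu=(u_1,\dots,u_N)$. Let
\[
h(\bv)=\det_{1\le j,k\le N}[v_j^{k-1}]=\prod_{j<k}(v_k-v_j),\qquad
\Phi_k(y)=\prod_{\ell\ne k}\frac{y-u_\ell}{u_k-u_\ell},
\]
so that $\Phi_k(u_j)=\delta_{jk}$. The first family is given by the functions
\begin{equation}\label{M}
\cM_k(t,y)=e^{-tL}\Phi_k(y)=e^t\sum_{w\in\Z}I_{|y-w|}(-t)\Phi_k(w),
\qquad 1\le k\le N.
\end{equation}

\begin{lemma}\label{lem:M}
For any starting site, $\cM_k(t,V(t))$ is a right-continuous martingale.
Moreover,
\begin{equation}\label{detM}
\det_{1\le j,k\le N}[\cM_k(t,v_j)]=\frac{h(\bv)}{h(\bu)},
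\qquad t\ge0,\ \bv\in\Z^N.
\end{equation}
\end{lemma}

\begin{proof}
The martingale property follows from $e^{(t-s)L}\cM_k(t,\cdot)=\cM_k(s,\cdot)$.
Since $L$ lowers the degree of a polynomial, $e^{-tL}$ is triangular with unit
diagonal in the basis $1,y,\dots,y^{N-1}$. Hence
$\cM_k(t,y)=\sum_{i=1}^Ny^{i-1}c_{ik}(t)$, where the matrix $c(t)$ is continuous
in $t$ and $\det c(t)=\det c(0)$. This gives right-continuity, and shows that
the left side of \eqref{detM} is $h(\bv)\det c(0)$. Taking $t=0$ and $\bv=\bu$,
we find $\det c(0)=1/h(\bu)$.
\end{proof}

The second family is indexed by the points $z=(s,x)\in[0,\infty)\times\Z$. We
say that $V$ \emph{visits} $z$ if $V(s)=x$. A walk started from $y$ at time $t$
visits $z$ with probability
\[
g_z(t,y)=\one(t\le s)\,p(s-t,x|y).
\]
By the Markov property,
\begin{equation}\label{visit}
\mathrm{P}[V(s)=x\mid\mathcal F_t]=
\begin{cases}
g_z(t,V(t)), & t\le s,\\
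\one(V(s)=x), & t>s.
\end{cases}
\end{equation}
This is a bounded right-continuous martingale. It equals $g_z(t,V(t))$ unless
$V$ has visited $z$ strictly before time $t$.

\section{The noncolliding system as a harmonic transform}

Let $\bV=(V_1,\dots,V_N)$ consist of independent copies of the walk, with
$\bV(0)=\bu$, and write $\Eu$ for the expectation. Let $\tau$ be the first time
at which two of the walks are at the same site. Almost surely the walks jump one
at a time and by one step, so $\tau$ is also the exit time from the Weyl chamber
$\{v_1<\dots<v_N\}$.

As in \cite{KOR02,Esa14}, the noncolliding system $\bX=(X_1,\dots,X_N)$ started
from $\xi=\sum_j\delta_{u_j}$ is the $h$-transform of $\bV$ killed at $\tau$.
That is, for $T>0$ and any bounded measurable function $F$ of the path on
$[0,T]$,
\begin{equation}\label{htransform}
\Exi[F(\bX)]=\Eu\left[F(\bV)\,\one(\tau>T)\frac{h(\bV(T))}{h(\bu)}\right].
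\end{equation}
These formulas define consistent probability laws by the Markov property and
the identity $\Eu[\one(\tau>T)h(\bV(T))]=h(\bu)$. We need not assume this
identity: it is the case $n=0$ of Proposition~\ref{prop:void} below, which
involves only the independent walks.

We write $\Xi(t)=\sum_j\delta_{X_j(t)}$ for the unlabeled configuration. For
$z=(t,x)$, let $\eta(z)=\Xi(t,\{x\})\in\{0,1\}$ be the number of particles at
$z$.

\section{A bordered determinantal martingale}

Define
\begin{equation}\label{K}
\bK(s,x;t,y)=\sum_{j=1}^Np(s,x|u_j)\cM_j(t,y)-\one(s>t)\,p(s-t,x|y).
\end{equation}

\begin{prop}\label{prop:void}
Let $T>0$ and $n\ge0$, and let $z_a=(s_a,x_a)$, $1\le a\le n$, be distinct
points of $[0,T)\times\Z$. Let $\sigma\in[0,\infty]$ be the first time at which
two of the walks $V_j$ meet or one of them visits one of the points $z_a$. Then
\begin{equation}\label{void}
\Eu\left[\one(\sigma>T)\frac{h(\bV(T))}{h(\bu)}\right]
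=\det_{1\le a,b\le n}[\delta_{ab}-\bK(z_a;z_b)],
\end{equation}
where an empty determinant is $1$.
\end{prop}

\begin{proof}
To each point $z$ of space-time attach the row vector
\[
R(z)=\bigl(\cM_1(z),\dots,\cM_N(z),\,g_{z_1}(z),\dots,g_{z_n}(z)\bigr).
\]
Let $D(t)$ be the determinant whose rows are $R(t,V_j(t))$, $1\le j\le N$,
followed by $R(z_b)$, $1\le b\le n$. In block form, with rows indexed by $j,b$
and columns by $k,a$,
\[
D(t)=\det\begin{pmatrix}
\cM_k(t,V_j(t)) & g_{z_a}(t,V_j(t))\\[2pt]
\cM_k(z_b) & g_{z_a}(z_b)
\end{pmatrix}.
\]
Since the points are distinct, the lower right block has entries
\begin{equation}\label{G}
g_{z_a}(z_b)=\delta_{ab}+\one(s_a>s_b)\,p(s_a-s_b,x_a|x_b).
\end{equation}
Its determinant is $1$, because it is triangular when the points are listed in
order of time.

For $t\le\sigma$, no point $z_a$ has been visited strictly before $t$. So up to
and including time $\sigma$, $D(t)$ is unchanged if we replace each entry
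$g_{z_a}(t,V_j(t))$ by the corresponding martingale \eqref{visit}. After this
replacement, every term in the expansion of the determinant is a constant times
a product of $N$ martingales, one for each walk. As the walks are independent,
such a product is a martingale for the filtration of $\bV$. Thus $D(t)$ agrees
for $t\le\sigma$ with a right-continuous martingale. The optional stopping
theorem says that such a martingale has the same mean at a bounded stopping time
as at time $0$ \cite[Chapter II, \S3]{RY99}. Therefore
\begin{equation}\label{stop}
\Eu[D(\sigma\wedge T)]=D(0).
\end{equation}
It remains to evaluate $D$ at three times.

\begin{enumerate}
\item[(i)] If $\sigma\le T$, then for some $j$ the point $(\sigma,V_j(\sigma))$
equals either $(\sigma,V_i(\sigma))$ with $i\ne j$ or some $z_b$. Two rows
coincide, and $D(\sigma)=0$.

\item[(ii)] At time $T$ the upper right block is zero, since $T>s_a$ for all
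$a$. By \eqref{detM}, $D(T)=h(\bV(T))/h(\bu)$.

\item[(iii)] At time $0$ the upper left block is the identity matrix. Using the
first $N$ rows to clear the lower left block, and then \eqref{G} and \eqref{K},
we obtain
\begin{align*}
D(0)&=\det_{1\le a,b\le n}\Bigl[g_{z_a}(z_b)
      -\sum_{j=1}^Np(s_a,x_a|u_j)\cM_j(z_b)\Bigr]\\
    &=\det_{1\le a,b\le n}[\delta_{ab}-\bK(z_a;z_b)].
\end{align*}
\end{enumerate}
With these values, \eqref{stop} becomes \eqref{void}.
\end{proof}

\section{Correlation functions and Fredholm determinant}

For a finite set $A\subset[0,\infty)\times\Z$, the spatio-temporal correlation
function
\[
\rho_\xi(A)=\Exi\Bigl[\prod_{z\in A}\eta(z)\Bigr]
\]
is the probability that every point of $A$ is occupied. For a kernel $C$ we
write $C_A$ for the matrix $[C(z;z')]_{z,z'\in A}$.

In \cite{Esa14,Kat14} the determinantal property is phrased through generating
functions. Take times $0\le t_1<\dots<t_M$ and a real function $f$ on
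$\Lambda=\{t_1,\dots,t_M\}\times\Z$, and put $\chi=e^f-1$. The moment generating
function is
\[
\Psi_\xi[f]=\Exi\Bigl[\exp\sum_{m=1}^M\sum_{j=1}^Nf(t_m,X_j(t_m))\Bigr]
=\Exi\Bigl[\prod_{z\in\Lambda}\bigl(1+\chi(z)\eta(z)\bigr)\Bigr],
\]
and the Fredholm determinant is defined as the series
\begin{equation}\label{fredholm}
\operatorname{Det}_\Lambda[1+\Kxi\chi]
=\sum_{A\subset\Lambda,\ |A|<\infty}\det(\Kxi)_A\prod_{z\in A}\chi(z).
\end{equation}
We prove the theorem in both forms.

\begin{theorem}[Esaki \cite{Esa14}]\label{thm:main}
Let $N\ge1$ and $\xi=\sum_{j=1}^N\delta_{u_j}$ with integers $u_1<\dots<u_N$.
The noncolliding system \eqref{htransform} is determinantal with the kernel
\eqref{kernel}. That is,
\begin{equation}\label{main}
\rho_\xi(A)=\det(\Kxi)_A
\qquad\text{for every finite }A\subset[0,\infty)\times\Z,
\end{equation}
and $\Psi_\xi[f]=\operatorname{Det}_\Lambda[1+\Kxi\chi]$ whenever the series
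\eqref{fredholm} converges absolutely. It does so for every $f$ that is bounded
above.
\end{theorem}

\begin{proof}
Let $B\subset A$, and choose $T$ larger than all the times in $A$. By
\eqref{htransform} and Proposition~\ref{prop:void},
\[
\Exi\Bigl[\prod_{z\in B}(1-\eta(z))\Bigr]=\det(1-\bK)_B.
\]
Write $\eta=1-(1-\eta)$ and expand the product over $A$. The expansion in
principal minors, $\det(1-C)_A=\sum_{B\subset A}(-1)^{|B|}\det C_B$, applied to
$C=1-\bK$, gives
\[
\rho_\xi(A)=\sum_{B\subset A}(-1)^{|B|}\det(1-\bK)_B=\det\bK_A.
\]
Now insert \eqref{p} and \eqref{M} into \eqref{K}, and use
$\Phi_j(u_k)=\delta_{jk}$ for the terms with $w\in\{u_1,\dots,u_N\}$. This gives
$\bK(s,x;t,y)=e^{t-s}\,\Kxi(s,x;t,y)$. The factors $e^{-s}$ and $e^{t}$ cancel
in every principal minor, and \eqref{main} follows.

By \eqref{main}, the series \eqref{fredholm} is the termwise expectation of
\[
\prod_{z\in\Lambda}\bigl(1+\chi(z)\eta(z)\bigr)
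=\sum_{A\subset\Lambda,\ |A|<\infty}\ \prod_{z\in A}\chi(z)\eta(z).
\]
Since $\eta\ge0$, Fubini's theorem shows that it equals $\Psi_\xi[f]$ whenever
it converges absolutely. Exactly $MN$ points of $\Lambda$ are occupied, so the
absolute values of its terms sum to at most $(1+\sup|\chi|)^{MN}$. This is
finite if $f$ is bounded above.
\end{proof}

\begin{remark}
The proof explains the two terms of \eqref{K}. The term of rank at most $N$
comes from eliminating the rows of the $N$ walks. The term
$\one(s>t)p(s-t,x|y)$, which is common to all kernels of Eynard--Mehta type, is
the off-diagonal part of \eqref{G}. It is the probability that a free walk
started at one observed point visits another.
\end{remark}

\end{document}
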